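# The cost of monotone bounds for stochastic shortest path problems of known and unknown scale

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how cheaply the extended value iteration (EVI) operator of a stochastic shortest path problem can be bounded from below. Francis-Staite (2022) gave bounds that use one or two matrix–vector products and no prior knowledge of the size of the cost-to-go. The resulting operators need not be monotone, and adapting them to be monotone was proposed as future work.

We show that the saving cannot survive this adaptation. For the $\ell_1$ norm, the KL-divergence and the $\chi^2$-divergence, at any positive radius, every monotone bound with non-trivial relative accuracy needs $N$ products, where $N$ is the number of states. This is enough to read the whole transition matrix. We also find the trade-off when the values are known to lie in a range of ratio $R$: with $k<N$ products, the best monotone $\ell_1$ bonus is larger by a factor tending to $R^{1/k}$ as the radius shrinks.

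## 1 Introduction

In a stochastic shortest path (SSP) problem an agent minimises the expected cost of reaching a goal state. When the transitions are known, the Bellman operator is monotone, and its fixed point solves a linear program [3]. When they are unknown, optimistic algorithms use extended value iteration (EVI), which also minimises over a confidence set around each empirical transition vector [8, 13].

Neu and Pike-Burke [12] showed that in finite horizon problems this inner minimum can be replaced by a closed-form bound. Francis-Staite [6] carried the idea to SSPs. For the $\ell_1$ norm, the bound is
$$\max\{\langle p,x\rangle-\epsilon\max(x),\,0\},\tag{1.1}$$
where $p$ is a row of the empirical transition matrix and $x$ is the current value vector. A single matrix–vector product evaluates (1.1) for all rows. Its error is proportional to $\max(x)$, so no estimate of the optimal cost-to-go is needed. However, it is not monotone in $x$, and iterating its operator can oscillate. The conclusion of [6] proposes modifying the bounds to make them monotone.

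Cheap monotone bonuses do exist. Zhang, Ji and Du [18] introduced one based on two moments, and Tarbouriech et al. [15] adapted it to SSPs. It contains an upper bound on the values, which [15] must search for in an outer loop when it is unknown. More recent operators such as that of [17] also take a scale as input. We ask whether a bound can be cheap, monotone and free of such a parameter all at once.

The conflict between monotonicity and mean–variance criteria goes back to Borch [4]. Our bounds may use arbitrary test functions, chosen afresh for each $x$. Their number is essentially the elicitation complexity with respect to linear properties of Frongillo and Kash [7], whose lower bounds concern a specified functional. We must instead treat every monotone approximation of a functional. Approximation alone is not the obstacle, since quantiles have deterministic linear sketches of polylogarithmic size (see [1, 11] and Proposition 4.4).

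### 1.1 Main results and layout of this paper

Section 2 defines the *slack* of a bound, which is its error relative to $\max(x)$, and its *rank*, which is the number of matrix–vector products it uses.

Section 3 contains the main result, Theorem 3.1. For five of the six divergences in [6], **every monotone bound with slack below $1$ has rank $N$**. Slack $1$ is achieved by the zero function, and rank $N$ suffices for exact EVI, so neither number can be improved. We extend the result to adaptive randomised algorithms in Corollary 3.4. Theorem 3.5 shows that rank $N-1$ is needed merely to keep a greatest superharmonic vector, which is the property that turns the Bellman equation into an optimisation program.

Section 4 assumes that the values lie in a known range of ratio $R$. Theorem 4.1 gives the sharp factor $R^{1/k}$ for the $\ell_1$ norm. We also give a version for fixed radius, and a lower bound of $N/2$ at small radii for the sixth divergence, the reverse KL-divergence. Three supporting proofs are in the appendices.

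## 2 Bounds on extended value iteration

We follow the notation of [6]. The states are $\mathcal S=\{1,\dots,N\}$, and there is an additional goal state of value $0$. Transition rows lie in
$$\Delta=\Big\{p\in\mathbb R^N: p\ge0,\ \textstyle\sum_s p_s\le1\Big\},$$
with the missing mass going to the goal. We write $\Delta^\circ$ for the interior, $e_s$ for the unit vectors, and $p(W)=\sum_{s\in W}p_s$. Inequalities between vectors, the truncation $x\wedge t$, and the positive and negative parts $z_\pm$ are taken elementwise.

Fix a divergence $D$ and a radius $\epsilon>0$. The EVI operator is
$$(\hat Ux)_s=\min_a\{c(s,a)+E_\epsilon(\hat P(\cdot|s,a),x)\},\qquad E_\epsilon(p,x)=\inf\{\langle q,x\rangle:q\in\Delta,\ D(q,p)\le\epsilon\}.$$
In [6], $E_\epsilon(p,x)$ is written as $\langle p,x\rangle+\mathrm{CB}_{\min}$.

**Definition 2.1.** Let $X$ be a set of positive vectors. A *bound* on $X$ is a function $F:\Delta\times X\to[0,\infty)$ with $F\le E_\epsilon$. It has *slack* $\delta\ge0$ if
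$$F(p,x)\ge\langle p,x\rangle-\delta\max(x)\qquad\text{for all }p\in\Delta,\ x\in X.\tag{2.1}$$
It is *monotone* if $F(p,x)\le F(p,y)$ whenever $x\le y$. We write $\hat U_F$ for the operator obtained by replacing $E_\epsilon$ with $F$.

**Definition 2.2.** The *rank of $F$ at $x$* is the least $k$ for which there are vectors $f_1,\dots,f_k\in\mathbb R^N$ and a function $G$ with
$$F(p,x)=G(\langle p,f_1\rangle,\dots,\langle p,f_k\rangle)\qquad\text{for all }p\in\Delta.$$
The *rank of $F$* is its largest rank at any $x\in X$.

Both $G$ and the $f_j$ may depend arbitrarily on $x$, and no continuity is assumed. If the rank is $k$, then $\hat U_Fx$ can be computed from the products $\hat Pf_1,\dots,\hat Pf_k$. The rank never exceeds $N$.

**Example 2.1.** The following bounds of [6] subtract a bonus from $\langle p,x\rangle$ and clip the result at $0$.

| Divergence | Bonus | Slack | Rank at most |
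|---|---|---|---|
| $\ell_1$ norm | $\epsilon\max(x)$ | $\epsilon$ | 1 |
| Supremum norm | $\epsilon\sum_s x_s$ | $N\epsilon$ | 1 |
| KL and reverse KL | a constant times $\sqrt\epsilon\max(x)$ | $O(\sqrt\epsilon)$ | 1 |
| $\chi^2$ | $\sqrt{\epsilon\langle p,x^2\rangle}$ | $\sqrt\epsilon$ | 2 |

The main theorem uses only one feature of the confidence set, namely that it can discard a sufficiently unlikely set of states.

**Lemma 2.1.** *Let $D$ be the $\ell_1$ norm, the supremum norm, the KL-divergence, the $\chi^2$-divergence $\sum_s(q_s-p_s)^2/p_s$, or the variance-weighted norm $\max_s(q_s-p_s)^2/p_s$. With $\rho=\frac12\min\{\epsilon,1\}$, every bound satisfies*
$$F(p,x)\le\max_{s\notin W}x_s\qquad\text{whenever }W\subseteq\mathcal S\text{ and }p(W)\le\rho.\tag{2.2}$$
*Here an empty maximum is $0$, and terms with $p_s=q_s=0$ are omitted from $D$.*

*Proof.* Put $w=p(W)\le\frac12$. Let $q$ be $p$ conditioned on not entering $W$, with the goal counted as outside $W$. Including the goal coordinate, the $\ell_1$, KL and $\chi^2$ values are $2w$, $-\log(1-w)$ and $w/(1-w)$. Each is at most $2w\le\epsilon$.

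The other two divergences are bounded by the $\ell_1$ and $\chi^2$ values respectively. Leaving out the goal coordinate cannot increase any of the five values. Hence $F(p,x)\le\langle q,x\rangle\le\max_{s\notin W}x_s$. ∎

## 3 Monotone bounds with unknown scale

In this section $X=(0,1]^N$, so (2.1) is required at arbitrarily many scales. A bound defined on all positive vectors, as in [6], restricts to this set. We allow monotonicity to fail by any constant factor.

**Theorem 3.1.** *Let $F:\Delta\times(0,1]^N\to[0,\infty)$ satisfy (2.1) for some $\delta<1$ and (2.2) for some $\rho>0$. Suppose there is $C\ge1$ such that*
$$F(p,x)\le C\,F(p,y)\qquad\text{whenever }x\le y.$$
*Then $F$ has rank $N$. In particular, for the divergences of Lemma 2.1, every monotone bound with slack below $1$ has rank $N$.*

If the rank is smaller, then at each $x$ there is a direction in which $p$ can move without changing $F$. We alternate such moves with increases of $x$. In this way we drain almost all the probability out of the expensive states while $F$ stays large, which contradicts (2.2).

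### 3.1 Finding a set of states to drain

An *ordering* $\sigma$ lists the states as $\sigma(1),\dots,\sigma(N)$. A non-empty set $W$ is a *head* of $\sigma$ if $W=\{\sigma(1),\dots,\sigma(|W|)\}$.

We use the Poincaré–Miranda theorem [10]: a continuous map $\Psi:[0,1]^N\to\mathbb R^N$ has a zero if, for every $s$, we have $\Psi_s\le0$ on the face $u_s=0$ and $\Psi_s\ge0$ on the face $u_s=1$. Chase, Moran and Yehudayoff [5] used this theorem for lower bounds on replicable learning.

**Lemma 3.2.** *Let $\alpha<1$ and $\rho>0$, and let a non-zero $z_\sigma\in\mathbb R^N$ be given for each ordering $\sigma$. Put*
$$Z_W=\operatorname{span}\{z_\sigma: W\text{ is a head of }\sigma\}.$$
*Then there are a non-empty $W\subseteq\mathcal S$ and $p,p'\in\Delta^\circ$ with*
$$p(W)>\alpha,\qquad p'(W)<\rho,\qquad p'-p\in Z_W.$$

*Proof.* Suppose not, and fix a non-empty $W$. The sets
$$A=\{p\in\Delta^\circ:p(W)>\alpha\},\qquad B=\{p\in\Delta^\circ:p(W)<\rho\}$$
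are non-empty, open and convex, and $A+Z_W$ is disjoint from $B$. So some affine function $\ell$ is positive on $A+Z_W$ and negative on $B$. Its linear part vanishes on $Z_W$, because $\ell$ is bounded below on a translate of that subspace.

Choose $a\in A$ and $b\in B$, and let $\tau>0$ be small. For $s\in W$ we have $(1-\tau)e_s+\tau b\in A$. Since $\ell(b)<0$, this forces $\ell(e_s)>0$. Likewise, if $v=0$ or $v=e_s$ with $s\notin W$, then $(1-\tau)v+\tau a\in B$, which forces $\ell(v)<0$.

Rescale so that $\ell(p)=\langle h^W,p\rangle-1$. Then
$$h^W\perp Z_W,\qquad h^W_s>1\ \ (s\in W),\qquad h^W_s<1\ \ (s\notin W).$$
Set $h^\varnothing=0$ and $\mu=\min_{W,s}|h^W_s-1|>0$. Consider the Lovász extension of these vectors,
$$\Phi(u)=\int_0^1h^{\{s\,:\,u_s>t\}}\,dt,\qquad u\in[0,1]^N.$$
It is continuous, since the level sets of $u$ and $u'$ differ only for a set of $t$ of measure at most $\|u-u'\|_1$.

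If $u_s=0$ then $\Phi_s(u)\le1-\mu$, and if $u_s=1$ then $\Phi_s(u)\ge1+\mu$. Applying the Poincaré–Miranda theorem to $\Phi-y$ shows that every $y\in[1-\mu,1+\mu]^N$ is in the image of $\Phi$.

On the other hand, given $u$, choose $\sigma$ with $u_{\sigma(1)}\ge\dots\ge u_{\sigma(N)}$. Every non-empty level set of $u$ is a head of $\sigma$, so $\Phi(u)\perp z_\sigma$. The image of $\Phi$ therefore lies in finitely many hyperplanes, and cannot contain a cube. ∎

### 3.2 Proof of the main theorem

Assume that $F$ has rank less than $N$. For each $x$, choose a unit vector $z(x)$ orthogonal to the vectors $f_j$ of Definition 2.2. Then
$$F(p,x)=F(p',x)\qquad\text{whenever }p,p'\in\Delta\text{ and }p'-p\in\mathbb R\,z(x).\tag{3.1}$$

We first pass to values on which $z(x)$ depends, up to a small error, only on the ordering of $x$. This use of Ramsey's theorem follows Yao [16] and Alon et al. [2]. The theorem states that for any finite colouring of the $N$-element subsets of $\mathbb N$, some infinite set has all its $N$-element subsets of one colour.

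For a set $m=\{m_1<\dots<m_N\}\subset\mathbb N$, let $x^{\sigma,m}$ be the vector that gives state $\sigma(j)$ the value $2^{-m_j}$.

**Lemma 3.3.** *There are unit vectors $z_\sigma$ with the following property. For every $\gamma>0$ there is an infinite $M\subseteq\mathbb N$ such that*
$$\|z(x^{\sigma,m})-z_\sigma\|_2\le\gamma$$
*for all orderings $\sigma$ and all $N$-element sets $m\subset M$.*

*Proof.* The tuple $(z(x^{\sigma,m}))_\sigma$ lies in a product of $N!$ unit spheres, which is compact in the maximum metric. For each $i\ge1$, partition this product into finitely many pieces of diameter at most $1/i$. Colour $m$ by the piece containing its tuple.

Ramsey's theorem gives an infinite set $M_i$ whose $N$-element subsets all select the same piece. Choose a point $\zeta_i$ in that piece, and let $(z_\sigma)_\sigma$ be the limit of a convergent subsequence of the $\zeta_i$. We can then take $M=M_i$ for $i$ far enough along the subsequence. ∎

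*Proof of Theorem 3.1.* Apply Lemma 3.2 to the vectors of Lemma 3.3 with $\alpha=(1+\delta)/2$. This gives $W$, $p$ and $p'$.

**A path of transition rows.** Write $p'-p=\sum_\sigma\lambda_\sigma z_\sigma$, summing over the orderings with head $W$. Starting from $p$, take the steps $\lambda_\sigma z_\sigma/n$ in turn, and repeat this cycle $n$ times. The path ends at $p'$ and stays within $\sum_\sigma|\lambda_\sigma|/n$ of the segment $[p,p']$. For large $n$ it therefore stays in $\Delta^\circ$. Fix such an $n$, and list the steps as $\tau_iz_{\sigma_i}$ for $i=1,\dots,L$.

Choose $\gamma>0$ so small that, when each $z_{\sigma_i}$ is replaced by any vector within distance $\gamma$, the path still lies in $\Delta^\circ$ and its endpoint still gives $W$ mass less than $\rho$. Let $M$ be given by Lemma 3.3 for this $\gamma$.

**An increasing path of values.** From $\{2^{-j}:j\in M\}$ choose $L|W|$ distinct *high* values, and let $t$ be the smallest of them. Since $M$ is infinite, we can choose from the same set $L(N-|W|)$ distinct *low* values, all less than
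$$\eta=C^{-L}(1-\delta)t/2.$$
Sort each of the two lists increasingly, and cut it into $L$ consecutive blocks of equal size.

Let $x^i$ assign the $i$th high block to $W$ and the $i$th low block to the other states, so that the values decrease along $\sigma_i$. This is possible because $W$ is a head of $\sigma_i$. By construction,
$$x^1\le x^2\le\dots\le x^L,\qquad \|z(x^i)-z_{\sigma_i}\|_2\le\gamma.$$

**The contradiction.** Put $x^0=x^1\wedge t$, $p^0=p$ and $p^i=p^{i-1}+\tau_iz(x^i)$. By the choice of $\gamma$, every $p^i$ lies in $\Delta^\circ$, and $p^L(W)<\rho$.

The vector $x^0$ equals $t$ on $W$ and has maximum $t$. So (2.1) gives
$$F(p^0,x^0)\ge(p(W)-\delta)t>(1-\delta)t/2.$$
For each $i\ge1$, equation (3.1) and $x^{i-1}\le x^i$ give
$$F(p^i,x^i)=F(p^{i-1},x^i)\ge C^{-1}F(p^{i-1},x^{i-1}).$$
Hence $F(p^L,x^L)>\eta$. But $p^L(W)<\rho$, so (2.2) gives $F(p^L,x^L)\le\max_{s\notin W}x^L_s<\eta$. ∎

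**Example 3.1.** Some condition on the confidence set is necessary. Take the reversed $\chi^2$-divergence $\sum_s(p_s-q_s)^2/q_s$, with the goal included in the sum. Its ball is given by $\sum_sp_s^2/q_s\le1+\epsilon$. By the Cauchy–Schwarz inequality,
$$F(p,x)=\langle p,\sqrt x\rangle^2/(1+\epsilon)$$
is a bound. It is monotone and has rank $1$. It has slack $\frac14+\epsilon$, because the variance of $\sqrt x$ is at most $\max(x)/4$.

### 3.3 Relationship to query algorithms

Definition 2.2 chooses the vectors $f_j$ before seeing $\hat P$. Under a mild regularity assumption, the lower bound also holds in the adaptive matrix–vector query model of Sun et al. [14], even with one action per state.

**Corollary 3.4.** *Let $F$ be as in Theorem 3.1, and suppose each $F(\cdot,x)$ is continuous on $\Delta$ and locally Lipschitz on $\Delta^\circ$. Then there is an $x$ with the following property. Take any randomised algorithm that makes at most $N-1$ adaptive queries of the form $\hat Pv$ or $\hat P^\top v$. For every $\beta>0$, there is a substochastic $N\times N$ matrix $\hat P$ on which it returns $\hat U_Fx$ with probability less than $\beta$.*

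The proof is in Appendix A.

### 3.4 Relationship to convex optimisation

A vector $x\in(0,1]^N$ is *superharmonic* if $x\le\hat U_Fx$. The primal programs for value iteration and EVI in [6] rest on the existence of a greatest superharmonic vector. Equivalently, one superharmonic vector maximises $\sum_sw_sx_s$ for all positive weights $w$. One might hope to keep this property without requiring monotonicity, but this saves at most one product.

**Theorem 3.5.** *Let $F:\Delta\times(0,1]^N\to[0,\infty)$ satisfy (2.1) with $\delta<1$ and (2.2) with $\rho>0$. Suppose a greatest superharmonic vector exists for every SSP that has costs in $(0,1]$ and, at each state, an action leading directly to the goal. Then $F$ has rank at least $N-1$.*

*Proof.* We may assume $N\ge2$. Taking $W=\mathcal S$ and $W=\varnothing$ in (2.2) gives $F(0,x)=0$ and $F(p,x)\le\max(x)$. We claim that
$$x\le y\ \text{ and }\ x_r=y_r\quad\Longrightarrow\quad F(p,y)\ge\min\{F(p,x),x_r\}.\tag{3.2}$$
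If this fails, choose $m$ with $F(p,y)<m<\min\{F(p,x),x_r\}$. Give each state $s$ an action leading to the goal at cost $y_s$. Give $r$ a second action with row $p$ and cost $c=x_r-m$. The superharmonic vectors are then those $u\le y$ with $u_r\le c+F(p,u)$.

The vector $x$ is superharmonic. So is the vector obtained from $y$ by lowering its $r$th entry to $c$. Their elementwise maximum is $y$, so the greatest superharmonic vector is $y$. This gives $y_r\le c+F(p,y)<x_r$, a contradiction, and (3.2) follows.

Now define a function on $N-1$ states by
$$F'(p,x)=F\big((p,0),(x,\max(x))\big).$$
It satisfies (2.1). It also satisfies (2.2), as we see by adding state $N$ to $W$. For $x\le y$, consider
$$(x,\max(x))\le(x,\max(y))\le(y,\max(y)).$$
Each step leaves a maximal entry of the smaller vector unchanged, so by (3.2) neither step decreases $F$. Thus $F'$ is monotone and has rank $N-1$ by Theorem 3.1. The rank of $F$ is at least that of $F'$. ∎

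**Remark 3.1.** The EVI program is convex because $E_\epsilon(p,\cdot)$ is concave. A non-negative concave function on $(0,\infty)^N$ is monotone, since otherwise it would tend to $-\infty$ along some ray. So, for the divergences of Lemma 2.1, a concave bound on $(0,\infty)^N$ with slack below $1$ also has rank $N$. The loss of concavity caused by clipping in (1.1) is therefore unavoidable at low rank.

## 4 Monotone bounds with a known range

Now suppose the values are known to lie between $c_{\min}$ and $B$, and put $R=B/c_{\min}>1$. After rescaling, the domain is $X_R=[1/R,1]^N$. A monotone bound with slack $\delta$ satisfies
$$F(p,x)\ge F(p,x\wedge t)\ge\langle p,x\wedge t\rangle-\delta t\qquad\text{for }t\in[1/R,1].\tag{4.1}$$

### 4.1 The $\ell_1$-norm

As in [6], the norm is taken over the non-goal states. Let $\delta_k(\epsilon,R)$ be the infimum of the slacks of monotone bounds on $X_R$ of rank at most $k$. For comparison, slack $\epsilon$ is achieved both by the non-monotone bound (1.1) and by exact EVI.

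**Theorem 4.1.** *Let $1\le k<N$. Then $\delta_k(\epsilon,R)\le\epsilon R^{1/k}$ for every $\epsilon>0$, and*
$$\lim_{\epsilon\to0}\frac{\delta_k(\epsilon,R)}{\epsilon}=R^{1/k}.$$

*Proof.* Put $\Lambda=R^{1/k}$ and $t_j=\Lambda^{j-k}$ for $j=0,\dots,k$. For the upper bound, take
$$F(p,x)=\max\Big\{0,\ \max_{1\le j\le k}\big(\langle p,x\wedge t_j\rangle-\epsilon t_j\big)\Big\}.\tag{4.2}$$
This is monotone and has rank at most $k$. It is a bound, because every $q$ in the ball satisfies
$$\langle q,x\rangle\ge\langle q,x\wedge t_j\rangle\ge\langle p,x\wedge t_j\rangle-\epsilon t_j.$$
The least $j\ge1$ with $t_j\ge\max(x)$ has $t_j\le\Lambda\max(x)$, so $F$ has slack $\epsilon\Lambda$.

For the lower bound, suppose that along a sequence $\epsilon\to0$ there are monotone bounds $F_\epsilon$ with rank at most $k$ and slack $\kappa\epsilon$. We show that $\kappa\ge\Lambda$.

Relabel $k+1$ of the states as $0,\dots,k$. Set $x_j=t_j$ on these states and $x_s=1$ elsewhere. Choose a unit vector $z^\epsilon$ supported on these $k+1$ states and orthogonal to the vectors that represent $F_\epsilon$ at $x$. Passing to a subsequence, we may assume $z^\epsilon\to z$.

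Fix $\lambda\in\mathbb R$. For small $\epsilon$, the rows $\epsilon(\lambda z^\epsilon)_+$ and $\epsilon(\lambda z^\epsilon)_-$ lie in $\Delta$ and have the same value under $F_\epsilon(\cdot,x)$. Bound the value of the first from below by (4.1). Bound the value of the second from above by removing as much mass as possible, up to $\epsilon$, from a state $J$. Divide by $\epsilon$ and take the limit. With $y=\lambda z$, we obtain
$$\langle y_+,x\wedge t\rangle-\kappa t\le\langle y_-,x\rangle-\min\{1,(y_-)_J\}\,x_J\tag{4.3}$$
for every $t\in[1/R,1]$ and every $J$.

Taking $t=1$ shows that $\lambda\langle z,x\rangle\le\kappa$ for every $\lambda$, so $\langle z,x\rangle=0$. In particular $z$ has at least two non-zero entries. Let $J\ge1$ be the index of the last one, and take $\lambda=-1/z_J$ and $t=x_{J-1}$.

Then $y_J=-1$ and $y_+$ is supported on $\{0,\dots,J-1\}$. Hence
$$\langle y_+,x\wedge t\rangle=\langle y_+,x\rangle=\langle y_-,x\rangle.$$
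So (4.3) reads $x_J\le\kappa x_{J-1}$, which says that $\kappa\ge\Lambda$. ∎

**Remark 4.1.** For $k=1$, formula (4.2) simply replaces $\max(x)$ in (1.1) by the prior upper bound. Theorem 4.1 shows that this is asymptotically the best monotone repair using one product.

### 4.2 Fixed radius and the reverse KL-divergence

The next estimate needs no limit in $\epsilon$. It also applies when unlikely states can be made less likely but cannot be discarded. Its proof is in Appendix B.

**Proposition 4.2.** *Let $F$ be a monotone bound on $X_R$ with slack $\delta$ and rank at most $k$, where $k\ge1$. Suppose that $0<\rho\le\delta/2$ and*
$$F(p,x)\le\sum_{s\notin W}p_sx_s+\frac\rho R\qquad\text{whenever }p(W)\le\rho.\tag{4.4}$$
*Let $\theta>1$ and $1\le n\le N$ satisfy $(5\theta)^{n-1}\le R$ and $2\delta(1+k\theta)\le1$. Then*
$$\theta^n\le(2k\theta\delta/\rho)^k.$$

**Corollary 4.3.**

1. *For the $\ell_1$ norm, if $\epsilon\le1$ and $N\ge\log_{10}R$, then for every $k\ge1$,*
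$$\delta_k(\epsilon,R)\ge\min\Big\{\frac1{4k+2},\ \frac{\epsilon R^{0.3/k}}{8k}\Big\}.$$
2. *Fix $N$ and $K>0$. For the reverse KL-divergence and all sufficiently small $\epsilon$, every monotone bound on $(0,1]^N$ with slack $K\sqrt\epsilon$ has rank at least $N/2$.*

*Proof.* For (1), taking $p=e_1$ and $x=(1,\dots,1)$ shows that any slack $\delta$ is at least $\epsilon$. Deleting the mass on $W$ gives (4.4) with $\rho=\epsilon/2$. If $\delta\le1/(4k+2)$, apply Proposition 4.2 with $\theta=2$ and $n=\lceil\log_{10}R\rceil$. This gives $R^{0.3}\le2^n\le(8k\delta/\epsilon)^k$.

For (2), put
$$\delta=K\sqrt\epsilon,\qquad\theta=\frac1{4N\delta},\qquad R=(5\theta)^N,\qquad\rho=\frac\epsilon{\log R}.$$
Form $q$ from $p$ by dividing the entries in $W$ by $R$ and sending the freed mass to the goal. Then $\sum_sp_s\log(p_s/q_s)\le p(W)\log R$, so (4.4) holds on $X_R$.

For small $\epsilon$ the rank $k$ is at least $1$, as $F(0,x)=0$ and $\delta<1$. Since $k\le N$, the other hypotheses of Proposition 4.2 then hold with $n=N$, and it gives $\theta^N\le\rho^{-k}$. Finally, $\log\theta/\log(1/\rho)\to\frac12$ as $\epsilon\to0$, and $k$ is an integer. ∎

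### 4.3 Discussion of results

Two weaker aims can be met at low rank. The first is convergence on its own.

**Example 4.1.** For $0<\epsilon<1$, multiply (1.1) by $1-\epsilon$, much as [15] tilts transitions towards the goal. The result is a bound of rank $1$ and slack $2\epsilon$. It is $(1-\epsilon)(1+\epsilon)$-Lipschitz in $x$ for the supremum norm, so its operator is a contraction. Nevertheless, for $N\ge3$ and $\epsilon<\frac12$, Theorem 3.5 gives an SSP on which it has no greatest superharmonic vector.

The second is monotonicity up to a change in the radius. Zhou et al. [19] use a relaxation of this kind, in which the bonus is inflated by a constant.

**Proposition 4.4.** *For the $\ell_1$ norm, $N\ge2$ and $0<\epsilon<1$, there is a bound $F_\epsilon$ on $(0,\infty)^N$ of rank $O(\epsilon^{-2}\log^3N)$ with $E_{3\epsilon}\le F_\epsilon\le E_\epsilon$.*

The proof, in Appendix C, is a standard quantile sketch. For $\epsilon<\frac13$ it follows that $F_{3\epsilon}(p,x)\le F_\epsilon(p,y)$ whenever $x\le y$. Thus, at fixed $\epsilon$, losing a constant factor in the radius permits polylogarithmic rank, while losing a constant factor in the value still forces rank $N$. Also, $F_\epsilon$ satisfies the outer inequality of (4.1) with $\delta=3\epsilon$. That inequality alone therefore cannot prove Theorem 3.1.

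Our lower bounds count products with $\hat P$ itself in one evaluation of the operator. They are not running-time bounds when the entries of $\hat P$ can be read and transformed. For example, exact EVI for the supremum norm is one product with the modified matrix $(\hat P-\epsilon)_+$. As in [6], we also require a bound to hold over the whole confidence set, which is stronger than holding with high probability for one fixed value vector.

## 5 Conclusion

We have shown that the low-rank bounds of [6] for the $\ell_1$, KL and $\chi^2$ confidence sets have no monotone counterparts of non-trivial slack. Any such counterpart needs as many matrix–vector products as exact EVI. When the values lie in a known range, truncating them at geometrically spaced levels is asymptotically optimal for the $\ell_1$ norm.

Two questions remain open. We do not know whether the reverse KL-divergence forces rank $N$ at every radius. We also do not know whether a range $R$ exponential in $N$ already forces rank $N$ for fixed $\epsilon$ and $\delta$, since the Ramsey argument uses far more scales than this.

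## References

[1] N. Alon, T. Lee, A. Shraibman and S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

[2] N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[3] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16, 1991.

[4] K. Borch. A note on uncertainty and indifference curves. *Review of Economic Studies* 36, 1969.

[5] Z. Chase, S. Moran and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.

[6] K. Francis-Staite. Convex duality for stochastic shortest path problems in known and unknown environments. arXiv:2208.00330, 2022.

[7] R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika* 108, 2021.

[8] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR* 11, 2010.

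[9] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.

[10] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly* 104, 1997.

[11] N. Megow, C. Stein and J. Verschae. Distributionally robust search: the power of information and the limits of moments. arXiv:2611.04559, 2026.

[12] G. Neu and C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. *NeurIPS*, 2020.

[13] A. Rosenberg, A. Cohen, Y. Mansour and H. Kaplan. Near-optimal regret bounds for stochastic shortest path. *ICML*, 2020.

[14] X. Sun, D. P. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. *ICALP*, 2019.

[15] J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko and A. Lazaric. Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021.

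[16] A. C.-C. Yao. Should tables be sorted? *Journal of the ACM* 28, 1981.

[17] G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[18] Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

[19] R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A Proof of the query lower bound

*Proof of Corollary 3.4.* Choose $x$ at which $F$ has rank $N$, and write $\phi=F(\cdot,x)$. By Rademacher's theorem, $\phi$ is differentiable almost everywhere in $\Delta^\circ$.

The gradients of $\phi$ span $\mathbb R^N$. Otherwise some $z\ne0$ is orthogonal to all of them. By Fubini's theorem, $\phi$ is then constant on almost every chord of $\Delta^\circ$ parallel to $z$. By continuity it is constant on every such chord of $\Delta$. So $\phi(p)$ depends only on the projection of $p$ onto $z^\perp$, contradicting the choice of $x$.

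Choose $N$ points of $\Delta^\circ$ at which $\phi$ has linearly independent gradients. Let $P_0$ have these points as rows. Let $H$ have the gradients as rows, and let $\nu>0$ be its smallest singular value.

As in [14], we use a Gaussian input to handle adaptivity. Take $\hat P=P_0+\tau\Gamma$, where $\Gamma$ has independent standard Gaussian entries. As $\tau\to0$, this matrix is substochastic with probability tending to $1$. Let $\Psi(P)$ be the sum of $\phi$ over the rows of $P$. Differentiability gives
$$\frac{\Psi(\hat P)-\Psi(P_0)}\tau-\langle H,\Gamma\rangle\to0\quad\text{in probability}.\tag{A.1}$$
A correct value of $\hat U_Fx$ determines $\Psi(\hat P)$.

We take the algorithm to be measurable, and let it stop with a default output if the answers fit no substochastic matrix. Fix its random seed. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the complements of the vectors queried against $\hat P^\top$ and $\hat P$ respectively.

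Each query reveals linear functionals of $\Gamma$ determined by the earlier answers. By induction on the queries, given all the answers, $\Gamma$ is a known matrix plus a standard Gaussian on the subspace $\{\Pi E\Pi':E\in\mathbb R^{N\times N}\}$. So $\langle H,\Gamma\rangle$ is conditionally Gaussian with standard deviation $\|\Pi H\Pi'\|_F$. The matrix
$$H-\Pi H\Pi'=(I-\Pi)H+\Pi H(I-\Pi')$$
has rank at most $N-1$. Applying it to a unit vector in its kernel shows that $\|\Pi H\Pi'\|_F\ge\nu$.

Hence, for every $\eta>0$, any function of the answers lies within $\eta$ of $\langle H,\Gamma\rangle$ with probability at most $\eta/\nu$. Together with (A.1), this shows that the success probability tends to $0$ as $\tau\to0$, uniformly in the seed. Averaging gives a substochastic matrix on which it is less than $\beta$. ∎

## B Proof of the bound for a fixed radius

*Proof of Proposition 4.2.* Set $x_s=(5\theta)^{s-n}$ for $s\le n$, and $x_s=1$ for the other states. Let $f_1,\dots,f_k$ represent $F$ at $x$, and put $v_s=((f_1)_s,\dots,(f_k)_s)$ for $s\le n$. Identify the span of these vectors with $\mathbb R^d$, where $d\le k$.

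Put $b=\rho/(2k\delta)<1$. For $j=1,\dots,n+1$, let $w_j(s)=\theta$ if $s<j$ and $w_j(s)=b$ if $s\ge j$. Define
$$V_j=\max_{I\subseteq\{1,\dots,n\},\ |I|=d}\ |\det(v_s)_{s\in I}|\prod_{s\in I}w_j(s)>0,$$
where an empty determinant is $1$. Then $V_{n+1}=(\theta/b)^dV_1$. It therefore suffices to show that $V_{j+1}\ge\theta V_j$ for every $j\le n$.

Suppose that $V_{j+1}<\theta V_j$, and let $I$ attain $V_j$. Then $j\notin I$, since otherwise $V_{j+1}\ge(\theta/b)V_j$. Write $v_j=\sum_{s\in I}a_sv_s$. Replacing $s$ by $j$ in $I$ multiplies the absolute determinant by $|a_s|$, so
$$V_{j+1}\ge|a_s|\,\frac{\theta}{w_j(s)}\,V_j.$$
It follows that $|a_s|<w_j(s)$ for all $s\in I$.

Let $z=e_j-\sum_{s\in I}a_se_s$, and put $p=2\delta z_+$ and $p'=2\delta z_-$. Both have total mass at most $2\delta(1+k\theta)\le1$. Since $z$ is orthogonal to every $f_i$, we have $F(p,x)=F(p',x)$.

As $p_j=2\delta$, inequality (4.1) with $t=x_j$ gives $F(p,x)\ge\delta x_j$. On the other hand, $p'_j=0$, we have $p'_s\le2\delta\theta$ for $s<j$, and the states $s>j$ have total mass at most $2\delta kb=\rho$ under $p'$. So (4.4) gives
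$$F(p',x)\le\frac{2\delta\theta}{5\theta-1}\,x_j+\frac\rho R<\frac\delta2x_j+\frac\delta2x_j=\delta x_j.$$
This is a contradiction. ∎

## C A low-rank bound between two radii

*Proof of Proposition 4.4.* Write $W_t=\{s:x_s>t\}$. Every $q$ in the $\ell_1$ ball has $q(W_t)\ge(p(W_t)-\epsilon)_+$. Removing mass from the most expensive states first gives equality for all $t$ at once. Hence
$$E_\epsilon(p,x)=\int_0^{\max(x)}(p(W_t)-\epsilon)_+\,dt.$$

Relabel the states so that $x$ is non-increasing. Then each $W_t$ in the integral has the form $\{1,\dots,j\}$. Let $a_s$ be the indicator vector of the dyadic intervals of length at most $N$ that contain $s$. Let $b_j$ be the indicator vector of the intervals in the binary decomposition of $\{1,\dots,j\}$. Then $\langle a_s,b_j\rangle=\mathbf 1\{s\le j\}$, and all these vectors have squared norm $O(\log N)$.

The Johnson–Lindenstrauss lemma [9] maps any $m$ vectors of norm at most $r$ into dimension $O(\eta^{-2}\log m)$ while changing each inner product by at most $\eta r^2$, for $0<\eta<1$. So there are vectors $a'_s,b'_j$ in dimension $O(\epsilon^{-2}\log^3N)$ with
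$$|\langle a'_s,b'_j\rangle-\mathbf 1\{s\le j\}|\le\epsilon.$$
The vector $\sum_sp_sa'_s$ therefore determines, for every $t$, an estimate $\hat p(t)$ within $\epsilon$ of $p(W_t)$. The function
$$F_\epsilon(p,x)=\int_0^{\max(x)}(\hat p(t)-2\epsilon)_+\,dt$$
has the stated rank and lies between $E_{3\epsilon}$ and $E_\epsilon$. ∎
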